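# A short proof of uniform moderate deviations for sample quantiles and order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short calculus proof of Xu and Miao's uniform moderate deviation theorem for the quantiles of an i.i.d. sample. Besides their bound on the second derivative, we assume a condition that their proof uses but their statement omits: the radius on which the bound holds, multiplied by the density at the quantile, stays away from zero over the family. Without this condition the statement is false. For families of distribution functions with a positive derivative at the quantile, the same argument gives a necessary and sufficient condition for the conclusion, so every valid case of the original statement is covered. The results also hold for order statistics of rank $np+o(b_n\sqrt n)$, where $b_n^2$ is the speed.

*2020 Mathematics Subject Classification.* 62G30, 60F10.

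*Key words and phrases.* Sample quantile, order statistic, uniform moderate deviation, beta density.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with common distribution function $F$, and let $F_n$ be their empirical distribution function. For a fixed $p\in(0,1)$, the population and sample quantiles are
$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{pn}=\inf\{x:F_n(x)\ge p\}.$$
We write $f(\xi_p)=F'(\xi_p)$. If this derivative exists and is positive, then $F(\xi_p)=p$, and $\sqrt n f(\xi_p)(\hat\xi_{pn}-\xi_p)$ is asymptotically normal with variance $p(1-p)$; see Serfling [8].

For a fixed $F$, moderate deviations of $\hat\xi_{pn}$ were obtained by Xu and Miao [9]. Gao and Zhao [4] treated the quantile process by a delta method for large deviations. Fan [3] derived sharper estimates from Cramér's expansion for sums of independent variables.

Uniformity in $F$ was studied by Zieliński [11] for strong consistency, and by Xu and Miao [10] for moderate deviations. The proof in [10] passes to a triangular array of indicators, estimates its moment generating function uniformly in $F$, and invokes the Gärtner–Ellis theorem.

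The sample quantile is one of the order statistics $X_{(1)}\le\dots\le X_{(n)}$, namely $X_{(\lceil np\rceil)}$. Moderate deviations of order statistics for a fixed $F$ appear in Miao, Chen and Xu [6] and in Miao and Ma [7].

Our proof of the theorem of [10] has two steps. The supremum over $F$ is exactly one tail integral of a beta density. That integral is then trapped between two nearby values of the density divided by its maximum. We use no generating function, change of measure, limit theorem or Stirling formula.

The ingredients are classical. The beta formula for order statistics can be found in David [1], and expanding a density about its mode is Laplace's method. The upper bound in (2.9) below is a known bound of Chernoff type; see Dümbgen [2] and Henzi and Dümbgen [5]. The comparison of a beta density with a Gaussian centred at its mode also appears in [5, Section 4]. Zubkov and Serov [12] obtained much finer two-sided binomial bounds by a more delicate analysis of the beta integral. The point here is that the crude bounds (2.9), which take a few lines to prove, suffice for the whole theorem. No result from these works is assumed.

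Section 2 contains the theorem, with a necessary correction to its printed hypotheses, and an exact criterion for its conclusion. Section 3 treats order statistics. Section 4 gives a counterexample to the uncorrected statement and a class of families satisfying the hypotheses.

## 2. $\mathscr F_p$-uniform moderate deviations for sample quantiles

Throughout, $\mathscr F_p$ is a nonempty family of distribution functions, each differentiable at its own $p$-th quantile with $f(\xi_p)>0$. The positive numbers $b_n$ satisfy
$$b_n\to\infty,\qquad \varepsilon_n:=b_n/\sqrt n\to0.$$
Put
$$Z_n=\frac{\sqrt n f(\xi_p)}{b_n}(\hat\xi_{pn}-\xi_p),\qquad J(r)=\frac{r^2}{2p(1-p)}.$$

**Theorem 2.1.** *Suppose that every $F\in\mathscr F_p$ is twice differentiable at $\xi_p$. Let $r>0$, and let the radii $\gamma_F>0$ satisfy*
$$c:=\inf_{F\in\mathscr F_p}\gamma_F f(\xi_p)>0.\tag{A}$$

(1) *If*
$$\sup_{F\in\mathscr F_p}\ \sup_{x\in(\xi_p,\,\xi_p+\gamma_F)}\frac{|F''(x)|}{f(\xi_p)^2}<\infty,\tag{2.1}$$
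*then*
$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_p}P_F(Z_n\ge r)=-J(r).\tag{2.2}$$

(2) *If*
$$\sup_{F\in\mathscr F_p}\ \sup_{x\in(\xi_p-\gamma_F,\,\xi_p)}\frac{|F''(x)|}{f(\xi_p)^2}<\infty,\tag{2.3}$$
*then*
$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_p}P_F(Z_n\le -r)=-J(r).\tag{2.4}$$

(3) *If both (2.1) and (2.3) hold, then*
$$\lim_{n\to\infty}\frac1{b_n^2}\log\sup_{F\in\mathscr F_p}P_F(|Z_n|\ge r)=-J(r).\tag{2.5}$$

*Remark 2.1.* This is Theorem 2.1 of [10] with (A) made explicit. The step from (2.11) to (2.12) in [10] applies the bound on $F''$ up to the point $\xi_p+r\varepsilon_n/f(\xi_p)$, for all $F$ at once. That these points lie in the prescribed intervals for large $n$ is exactly (A). Example 4.1 shows that all three conclusions can fail without it.

The intervals may depend on $F$, as in [10, Remark 2.1]. A constant radius satisfies (A) whenever $\inf_F f(\xi_p)>0$. As in the examples of [10], $\mathscr F_p$ is a chosen family: over all distribution functions, the suprema (2.1) and (2.3) are never finite.

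The next theorem shows that no valid case is lost by the correction. It uses a rescaled form of the quantities in Zieliński's criterion [11]. For $t>0$, set
$$H_+(t)=\inf_{F\in\mathscr F_p}\Big\{F\Big(\big(\xi_p+\tfrac{t}{f(\xi_p)}\big)-\Big)-p\Big\},\qquad H_-(t)=\inf_{F\in\mathscr F_p}\Big\{p-F\Big(\xi_p-\tfrac{t}{f(\xi_p)}\Big)\Big\},$$
where $F(x-)$ denotes the left limit.

**Theorem 2.2.** *Fix $r>0$, and make only the standing assumptions of this section. Then (2.2) holds if and only if $H_+(r\varepsilon_n)\sim r\varepsilon_n$, and (2.4) holds if and only if $H_-(r\varepsilon_n)\sim r\varepsilon_n$. The limit (2.5) holds if and only if both relations hold.*

Both theorems rest on one lemma. For $1\le k\le n$, let
$$g(u)=n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k},\qquad 0<u<1,$$
and let $g=0$ elsewhere. Differentiating the sum below makes it telescope to $g$, so
$$\sum_{j=k}^n\binom nj v^j(1-v)^{n-j}=\int_0^v g,\qquad 0\le v\le1.\tag{2.6}$$
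In particular, $g$ is a probability density.

**Lemma 2.1.** *If $k=np+o(n\varepsilon_n)$ and $a_n\sim r\varepsilon_n$ with $r>0$, then*
$$\lim_{n\to\infty}\frac1{b_n^2}\log\int_{p+a_n}^1g=\lim_{n\to\infty}\frac1{b_n^2}\log\int_0^{p-a_n}g=-J(r).\tag{2.7}$$

*Proof.* Take $n$ large, so that $1<k<n$. The mode of $g$ is $m=(k-1)/(n-1)=p+o(\varepsilon_n)$. Write $g(m+t)=g(m)e^{-\varphi(t)}$ for $0<m+t<1$. The function $\varphi$ is convex, because $\log u$ and $\log(1-u)$ are concave. Differentiating $\log g$ gives
$$\varphi(t)=\int_0^t\frac{(n-1)s}{(m+s)(1-m-s)}\,ds.\tag{2.8}$$
With $h=1/\sqrt n$, we claim that
$$\tfrac12e^{-\varphi(t+h)}\le\int_{m+t}^1g\le e^{-\varphi(t)},\qquad 0\le t<1-m-h.\tag{2.9}$$

Convexity and $\varphi(0)=0$ give $\varphi(t+s)\ge\varphi(t)+\varphi(s)$ for $s,t\ge0$. Thus $g(m+t+s)\le e^{-\varphi(t)}g(m+s)$. Integrating over $s>0$ proves the upper bound.

The denominator in (2.8) is at most $1/4$, so $\varphi(s)\ge2(n-1)s^2\ge ns^2$. Hence
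$$1=\int g\le g(m)\int_{\mathbb R}e^{-ns^2}ds\le2h\,g(m).$$
Since $g$ decreases to the right of $m$, the integral in (2.9) is at least $h\,g(m+t+h)\ge\frac12e^{-\varphi(t+h)}$. This proves the lower bound.

Now take $t=p+a_n-m$. As $h=o(\varepsilon_n)$, both $t$ and $t+h$ are asymptotic to $r\varepsilon_n$. The denominator in (2.8) tends to $p(1-p)$ uniformly on $[0,t+h]$. Therefore both $\varphi(t)$ and $\varphi(t+h)$ are asymptotic to
$$\frac{nr^2\varepsilon_n^2}{2p(1-p)}=b_n^2J(r),$$
and (2.9) gives the first limit. The second follows by the substitution $u\mapsto1-u$, which replaces $(k,p)$ by $(n+1-k,1-p)$. $\square$

*Proof of Theorem 2.1.* Let $k=\lceil np\rceil$, so that $\hat\xi_{pn}=X_{(k)}$ and $k=np+o(n\varepsilon_n)$. The event $X_{(k)}\le x$ means that at least $k$ observations are at most $x$. By (2.6),
$$P_F(X_{(k)}\le x)=\int_0^{F(x)}g,\qquad\text{and hence}\qquad P_F(X_{(k)}\ge x)=\int_{F(x-)}^1g.$$
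These integrals are continuous and monotone in their endpoints, and $g$ does not depend on $F$. Consequently
$$\sup_{F}P_F(Z_n\ge r)=\int_{p+H_+(r\varepsilon_n)}^1g,\qquad \sup_{F}P_F(Z_n\le-r)=\int_0^{p-H_-(r\varepsilon_n)}g.\tag{2.10}$$

Let $M$ be the supremum in (2.1). For $0<t<c$ and every $F$, the point $\xi_p+t/f(\xi_p)$ lies in $(\xi_p,\xi_p+\gamma_F)$. So $F$ is continuous there, and Taylor's formula gives
$$\big|F\big(\xi_p+t/f(\xi_p)\big)-p-t\big|\le Mt^2/2.$$
Thus $H_+(t)\sim t$ as $t\downarrow0$, and (2.2) follows from (2.10) and Lemma 2.1. In the same way, (2.3) gives $H_-(t)\sim t$ and hence (2.4).

Finally, $\sup_FP_F(|Z_n|\ge r)$ lies between the larger of the two quantities in (2.10) and twice that number. This proves (2.5). $\square$

*Proof of Theorem 2.2.* The identities (2.10) use only the standing assumptions, so sufficiency has just been proved.

For necessity, differentiability of any one member of $\mathscr F_p$ gives $H_\pm(t)\le t+o(t)$. If $H_+(r\varepsilon_n)\not\sim r\varepsilon_n$, there is therefore an $s\in(0,r)$ with $H_+(r\varepsilon_n)\le s\varepsilon_n$ for infinitely many $n$. By (2.10) and Lemma 2.1,
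$$\limsup_{n\to\infty}\frac1{b_n^2}\log\sup_FP_F(Z_n\ge r)\ge-J(s)>-J(r).$$
So (2.2) and (2.5) both fail. The argument for $H_-$ is the same. $\square$

## 3. $\mathscr F_p$-uniform moderate deviations for order statistics

Other ranks near $np$ need no further work.

**Theorem 3.1.** *Let $k_n\in\{1,\dots,n\}$ satisfy $k_n=np+o(b_n\sqrt n)$. Then Theorems 2.1 and 2.2 hold, under their respective assumptions, with $X_{(k_n)}$ in place of $\hat\xi_{pn}$.*

*Remark 3.1.* With (A) understood, this contains Theorem 3.1(2) and Corollary 3.1 of [10], and it removes the restriction $p>1/2$ from the latter. The upper-tail statement [10, Theorem 3.1(1)] is printed with $k_n=n(1-p)+o(b_n\sqrt n)$, which needs correcting. The event $X_{(k)}\ge x$ requires at least $n-k+1$ observations in $[x,\infty)$, rather than $k$. For instance, with the printed rank, uniform observations on $(0,1)$ and $p<1/2$, we have $X_{(k_n)}\to1-p>\xi_p$ in probability, so the upper-tail probability tends to one.

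*Proof of Theorem 3.1.* The only property of $k=\lceil np\rceil$ used in Section 2 is $k=np+o(n\varepsilon_n)$, and $n\varepsilon_n=b_n\sqrt n$. $\square$

## 4. Further discussions

We close with two examples concerning condition (A).

**Example 4.1.** For $0<a<\frac12\min(p,1-p)$, choose a smooth distribution function $F_a$ with positive density such that
$$F_a(x)=p+ax\quad(|x|\le1),\qquad |F_a(x)-p|\le2a\quad(|x|\le1/a).$$
To do so, give the density the value $a$ on $[-1,1]$, put mass at most $a$ on each of $[-1/a,-1]$ and $[1,1/a]$, and place the remaining mass farther out. Let $\mathscr F_p$ consist of these functions.

Each $F_a$ has $\xi_p=0$, $f(\xi_p)=a$ and $F_a''=0$ on $(-1,1)$. Thus (2.1) and (2.3) hold with the constant radius $1$, while (A) fails for this radius.

For $0<t\le1$ we have $|F_a(\pm t/a)-p|\le2a$. Letting $a\downarrow0$ shows that $H_\pm(t)=0$. By (2.10) and Lemma 2.1, the lower limits of the sequences in (2.2), (2.4) and (2.5) are at least $-J(s)$ for every $s>0$. All three limits therefore equal $0$ instead of $-J(r)$.

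**Example 4.2.** Let $F_0$ have $p$-th quantile $q$. Suppose that $F_0'(q)>0$ and that $F_0''$ exists and is bounded on $(q-\gamma,q+\gamma)$ for some $\gamma>0$. Let $\mathscr F_p$ be the family of all
$$F(x)=F_0\big((x-\mu)/\sigma\big),\qquad \mu\in\mathbb R,\ \sigma>0,$$
and take $\gamma_F=\sigma\gamma$. Then
$$\gamma_Ff(\xi_p)=\gamma F_0'(q),\qquad \frac{|F''(x)|}{f(\xi_p)^2}=\frac{|F_0''((x-\mu)/\sigma)|}{F_0'(q)^2}.$$
So (A), (2.1) and (2.3) hold for this family and for each nonempty subfamily. In particular, Theorems 2.1 and 3.1 apply, for every $p\in(0,1)$, to all exponential laws and to all normal laws. This covers both examples of [10], without the restrictions on the parameters made there.
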